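\documentclass[times,sort&compress,3p]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm,bm,hyperref}
\usepackage[ruled]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ddr}{\mathrm{d}}
\newcommand{\mc}{\mathrm{mc}}
\newcommand{\CQFD}{\mbox{}\nolinebreak\hfill\qed\medbreak\par}

\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Coro}{Corollary}
\newtheorem{Lem}{Lemma}
\newtheorem{Example}{Example}

\begin{document}

\begin{frontmatter}

\title{A complexity dichotomy for the likelihood of frailty-based Liebscher copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liebscher's construction multiplies symmetric copulas to obtain asymmetric ones, and the resulting likelihood is commonly regarded as intractable. We determine when this is so for products, with power functions, of an Archimedean copula whose generator is the Laplace transform of a frailty law. Both the dimension $d$ and the number of factors are allowed to grow. If the frailty law is log-concave, a randomized algorithm approximates the density to any relative accuracy, using polynomially many arithmetic operations and evaluations of the univariate functions that define the model. For every other frailty law, there is $\kappa>0$ such that approximating the log-density within $\kappa d$ is NP-hard in the worst case. The Clayton family changes sides at Kendall's $\tau=1/3$, while all positively dependent Gumbel, Frank, Joe and Ali--Mikhail--Haq copulas are on the hard side. For the last three families, with a rational parameter, we also construct well-specified two-point problems in which one observation makes the posterior concentrate. If learning parity with noise is hard, no polynomial-time method, approximate Bayesian computation included, does asymptotically better on these problems than a coin toss.
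\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Consider a random vector in $\R^d$ with continuous margins. Its dependence structure is described by a unique copula $C$, a cumulative distribution function (cdf) on $[0,1]^d$ with uniform margins \cite{sklar}. Maximum likelihood and Bayesian inference both rest on the density $c=\partial^dC/\partial u_1\cdots\partial u_d$.

Archimedean copulas are among the few families whose density is easy to evaluate in high dimension \cite{hofert}. Those that exist in every dimension have the form
\begin{equation}\label{eq:archi}
\psi\big(\varphi(u_1)+\dots+\varphi(u_d)\big),\qquad \psi(t)=\int e^{-tv}\mu(\ddr v),\qquad \varphi=\psi^{-1},
\end{equation}
where $\mu$ is a probability measure on $(0,\infty)$, called the \textit{frailty law} \cite{marshall}. They are symmetric in their arguments. The standard way to remove this restriction goes back to Khoudraji \cite{khoudraji} and was put in general form by Liebscher. We state it for power functions.

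\begin{Theo}[Liebscher \cite{liebscher}]\label{th:lieb}
Let $C_1,\dots,C_K$ be $d$-variate copulas, and let $P=(p_{jk})$ be a $d\times K$ matrix with nonnegative entries and unit row sums. Then $\bm u\mapsto\prod_{k=1}^KC_k(u_1^{p_{1k}},\dots,u_d^{p_{dk}})$ is a copula.
\end{Theo}

We call $P$ an \textit{exponent matrix}. Taking every $C_k$ equal to \eqref{eq:archi} gives the \textit{frailty-based Liebscher copula}
\begin{equation}\label{eq:CP}
C_P(\bm u)=\prod_{k=1}^K\psi\Bigg(\sum_{j=1}^d\varphi\big(u_j^{p_{jk}}\big)\Bigg),
\end{equation}
whose density is denoted by $c_P$. Zero exponents are allowed, and factor $k$ is said to involve coordinate $j$ when $p_{jk}>0$.

The cdf \eqref{eq:CP} is explicit and easy to simulate from, but the product rule expands $c_P$ into $K^d$ terms. Arbel, Crispino and Girard \cite{arbel} identify the computation of the density as one of the two obstacles to using Liebscher copulas with an arbitrary number of factors, and they avoid it by approximate Bayesian computation (ABC). Two questions remain. Is the likelihood really intractable, or has a good algorithm been missed? If it is intractable, can a likelihood-free method still recover the posterior?

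We answer the first question for every frailty law, and the second in part. The law $\mu$ is fixed, and the input is $(P,\bm u)$, with $d$ and $K$ unrestricted.
\begin{itemize}
\item If $\mu$ is log-concave, then $c_P(\bm u)$ can be approximated to any relative accuracy at polynomial cost, counting arithmetic operations and evaluations of univariate functions as single steps (Theorem~\ref{th:easy}).
\item If $\mu$ is not log-concave, then it is NP-hard to approximate $c_P(\bm u)$ even within a factor $e^{\kappa d}$, for some $\kappa>0$ (Theorem~\ref{th:hard}). No regularity of $\mu$ is required.
\item For the Frank, Joe and Ali--Mikhail--Haq families, under a standard cryptographic assumption, there are pairs of models between which no polynomial-time method can choose, although the data come from one of them and determine which (Theorem~\ref{th:gap}).
\end{itemize}

Earlier exact algorithms for products of cdfs rely on the pattern of zeros in $P$. Message passing applies when the factors are arranged in a tree, and it extends to other graphs at a cost exponential in the treewidth \cite{huangfrey,huangjojic,mazo}. Silva \cite{silva} uses latent variables, frailties among them, to build Markov chain samplers for such products. A similar explosion of terms limits likelihood inference for max-stable laws \cite{castruccio,huser}. We know of no previous classification of the building blocks by the complexity of the resulting likelihood.

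The closest result concerns topic models, whose likelihood has the same form as ours when $\mu$ is a gamma law. Sontag and Roy \cite{sontag} observe that the posterior in latent Dirichlet allocation is log-concave when the Dirichlet parameters are at least one. They prove that maximizing it is NP-hard for smaller parameters, and that sampling from it is hard in one restricted setting. Our algorithm uses the same kind of log-concavity, as did Barvinok \cite{barvinok} for contingency tables, together with the volume algorithm of \cite{dfk}. The main contribution is the converse, which shows that any failure of log-concavity causes hardness. Its last step, a reduction from maximum cut by gadgets with two phases, follows the approach used for antiferromagnetic spin systems \cite{js93,sly}. Cryptographic assumptions have been used to rule out posterior sampling in other models, see for instance \cite{gupta}.

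Section~\ref{sec:prop} gives a representation of the likelihood and treats products with few or small factors. The dichotomy is stated in Section~\ref{sec:dich}, and its consequences for Bayesian inference are drawn in Section~\ref{sec:bayes}. Section~\ref{sec:concl} lists some open questions. All proofs are in the Appendix.

\section{Properties of the likelihood}\label{sec:prop}

Throughout, $\bm u\in(0,1)^d$, and zero columns of $P$ are discarded since they do not affect \eqref{eq:CP}.

\subsection{A frailty representation}

Introduce
$$
t_k=\sum_{j=1}^d\varphi\big(u_j^{p_{jk}}\big)>0,\qquad a_{jk}=-\frac{\partial t_k}{\partial u_j}\geq0,\qquad M_r(t)=\int v^re^{-tv}\mu(\ddr v)=\big|\psi^{(r)}(t)\big|.
$$
The following formula is a direct consequence of the frailty construction of \cite{marshall}, see also \cite{silva}.

\begin{Prop}\label{prop:rep}
Let $V_1,\dots,V_K$ be independent with law $\mu$. Given these, let $U_1,\dots,U_d$ be independent, with $U_j$ having cdf $u\mapsto\exp\{-\sum_kV_k\varphi(u^{p_{jk}})\}$. Then $(U_1,\dots,U_d)$ has cdf $C_P$ and continuous density
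\begin{equation}\label{eq:rep}
c_P(\bm u)=\E\Bigg[\prod_{j=1}^d\Bigg(\sum_{k=1}^Ka_{jk}V_k\Bigg)\prod_{k=1}^Ke^{-t_kV_k}\Bigg]
=\sum_{o}\prod_{j=1}^da_{j,o(j)}\prod_{k=1}^KM_{|o^{-1}(k)|}(t_k),
\end{equation}
where $o$ ranges over the maps from $\{1,\dots,d\}$ to $\{1,\dots,K\}$.
\end{Prop}

We shall need the mean and variance of the tilted law $e^{-t_kv}\mu(\ddr v)/\psi(t_k)$, and the associated weights:
\begin{equation}\label{eq:tilt}
m_k=-(\ln\psi)'(t_k),\qquad s_k^2=(\ln\psi)''(t_k),\qquad \bar a_j=\sum_{k=1}^Ka_{jk}m_k,\qquad \pi_{jk}=\frac{a_{jk}m_k}{\bar a_j}.
\end{equation}
For each $j$, the $\pi_{jk}$ sum to one.

\subsection{Few factors or small factors}

The \textit{cost} of an algorithm is its number of arithmetic operations, random bits, and evaluations of elementary functions, of $\varphi$, of $\psi$ and its derivatives, and of the density of $\mu$ when there is one. An \textit{$\varepsilon$-approximation} of $c_P(\bm u)$ is a random number $\hat c$ such that $|\hat c/c_P(\bm u)-1|\leq\varepsilon$ with probability at least $3/4$. Taking the median of independent runs makes the failure probability exponentially small. Hardness statements refer to the usual Turing model, with rational inputs.

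Two structural restrictions help whatever the frailty law.

\begin{Prop}\label{prop:small}
Let $\mu$ be arbitrary.
\begin{description}
\item{\rm(i)} The density $c_P(\bm u)$ can be computed exactly at cost $O(K(d+1)^K)$.
\item{\rm(ii)} If every factor involves at most two coordinates, an $\varepsilon$-approximation of $c_P(\bm u)$ can be computed at a cost polynomial in $d$, $K$, $1/\varepsilon$ and $\chi=\max_ks_k^2/m_k^2$.
\end{description}
\end{Prop}

\noindent Part (ii) concerns the products of bivariate copulas studied in \cite{mazo}, and puts no condition on the underlying graph. For the Clayton copula with parameter $\theta$, one has $\chi=\theta$.

\section{The complexity dichotomy}\label{sec:dich}

We now drop all restrictions on $P$. A probability measure on $\R$ is \textit{log-concave} if it is a point mass or has a density whose logarithm is concave, with values in $[-\infty,\infty)$. This class is closed under weak convergence \cite{borell}.

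\subsection{Log-concave frailty laws}

\begin{Theo}\label{th:easy}
If $\mu$ is log-concave, then for every exponent matrix $P$, every $\bm u\in(0,1)^d$ and every $\varepsilon\in(0,1)$, an $\varepsilon$-approximation of $c_P(\bm u)$ can be computed at a cost bounded by a universal polynomial in $d$, $K$ and $1/\varepsilon$.
\end{Theo}

A point mass gives the independence copula, so assume that $\mu$ has a density $f$. Standardizing the tilted laws in \eqref{eq:rep} yields
\begin{equation}\label{eq:F}
c_P(\bm u)=C_P(\bm u)\prod_{j=1}^d\bar a_j\int_{\R^K}F(\bm z)\,\ddr\bm z,\qquad
F(\bm z)=\prod_{j=1}^d\Bigg(1+\sum_{k=1}^K\pi_{jk}\frac{s_k}{m_k}z_k\Bigg)\prod_{k=1}^Kf_k(z_k),
\end{equation}
where $f_k(z)=s_kf(m_k+s_kz)e^{-t_k(m_k+s_kz)}/\psi(t_k)$. The affine terms are nonnegative wherever $\prod_kf_k$ is positive, so $F$ is log-concave. Algorithm~\ref{algo} turns its integral into the volume of a convex body. We use volumes because they give a short proof; one could instead integrate $F$ directly by the methods of \cite{applegate,lv06}.

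\begin{algorithm}[ht]
\begin{footnotesize}
\DontPrintSemicolon
\textbf{Input} $P$, $\bm u$, $\varepsilon$\;
Compute the quantities \eqref{eq:tilt}\;
Set $B=b_0(d+K+1/\varepsilon)^2$, with $b_0$ a large universal constant, and $q=\lceil144B^2/\varepsilon\rceil$\;
Let $\mathcal B=\{(\bm z,\bm y)\in\R^K\times\R^q:\ F(\bm z)\geq e^{-6B},\ 0\leq y_i\leq1+q^{-1}\ln F(\bm z)\text{ for all }i\}$\;
Compute an estimate $\hat v$ of the volume of $\mathcal B$, with relative error $\varepsilon/4$, by the algorithm of \cite{dfk}\;
\textbf{Output} $\hat c=\hat v\,C_P(\bm u)\prod_j\bar a_j$
\caption{Approximation of the density of copula \eqref{eq:CP} for a log-concave frailty law}\label{algo}
\end{footnotesize}
\end{algorithm}

\noindent The proof applies without change when each factor has its own log-concave frailty density.

\subsection{All other frailty laws}\label{sub:hard}

\begin{Theo}\label{th:hard}
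Suppose that $\mu$ is not log-concave. There exists $\kappa>0$, depending on $\mu$, for which the following problem is NP-hard: given $\bm u$ and two exponent matrices $P_0,P_1$ such that
$$
\big|\ln c_{P_0}(\bm u)-\ln c_{P_1}(\bm u)\big|>2\kappa d,
$$
decide which of the two densities is larger. In particular, it is NP-hard to approximate $\ln c_P(\bm u)$ within $\kappa d$.

This remains true when the entries of $\bm u$ and of the matrices lie in a fixed finite set of rationals, $K\leq2d$, each coordinate is involved in at most two factors, and each factor involves a bounded number of coordinates. The finite set and the bound depend only on $\mu$.
\end{Theo}

The mechanism can be read from \eqref{eq:rep}. A coordinate shared equally by factors $k$ and $\ell$ contributes a term $V_k+V_\ell$. For a given product $V_kV_\ell$, this term favors unequal frailties. When $\mu$ is not log-concave, a bounded number of auxiliary factors and coordinates can force a frailty to stay near one of two values (Lemma~\ref{lem:wells} in \ref{app:aux}). The log-density then measures the size of the largest cut in a graph.

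The point $\bm u$ need not be exceptional. The reduction only requires a positive proportion of its coordinates to lie in each of finitely many fixed intervals (Lemma~\ref{lem:real}). Every unused coordinate can be given a factor of its own, which leaves the density unchanged. A point drawn from the independence copula meets this requirement with probability tending to one. The matrices, however, are chosen after $\bm u$. Section~\ref{sub:well} treats the opposite order.

\subsection{The usual families}

\begin{Coro}\label{cor:tau}
Theorem~\ref{th:hard} applies as soon as the bivariate copula \eqref{eq:archi} has Kendall's $\tau>1/3$, or $\mu$ has infinite mean, or $\mu$ has an atom without being a point mass.
\end{Coro}

\begin{Example}[Clayton factors]
For $\psi(t)=(1+t)^{-1/\theta}$ with $\theta>0$, the frailty law is gamma with shape $1/\theta$, and $\tau=\theta/(\theta+2)$. Theorem~\ref{th:easy} applies if $\theta\leq1$, and Theorem~\ref{th:hard} applies if $\theta>1$. The constant $1/3$ in Corollary~\ref{cor:tau} is therefore sharp.
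\end{Example}

\begin{Example}[Gumbel, Frank, Joe and Ali--Mikhail--Haq factors]\label{ex:fam}
The Gumbel copula with $\theta>1$ has a positive stable frailty law, whose mean is infinite. The Frank ($\theta>0$), Joe ($\theta>1$) and Ali--Mikhail--Haq ($0<\theta<1$) copulas have frailty laws on $\{1,2,\dots\}$, with respective masses \cite{hofert}
$$
\mu(\{i\})=\frac{(1-e^{-\theta})^i}{i\theta},\qquad \mu(\{i\})=(-1)^{i+1}\binom{1/\theta}{i},\qquad \mu(\{i\})=(1-\theta)\theta^{i-1}.
$$
All these copulas are on the hard side, however close they are to independence.
\end{Example}

\section{Bayesian inference}\label{sec:bayes}

A likelihood-free method never evaluates $c_P$, so one might hope that it escapes Theorem~\ref{th:hard}. We examine this on the simplest Bayesian problem: the margins are known, and the prior is uniform on two given matrices $P_0$ and $P_1$. The lower bounds apply to all randomized polynomial-time algorithms. These include ABC with polynomially many simulations and any distance computable in polynomial time, such as the Hilbert distance used in \cite{arbel}.

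\subsection{Arbitrary data}

\begin{Coro}\label{cor:bayes}
If $\mu$ is log-concave, the posterior probabilities can be computed within $\varepsilon$, with probability at least $3/4$, at a cost polynomial in $d$, $K$, $1/\varepsilon$ and the sample size. If $\mu$ is not log-concave and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns, on every input, a draw whose law is within total variation distance $1/4$ of the posterior. This holds even for a single observation.
\end{Coro}

\subsection{Well-specified setting}\label{sub:well}

We now let the data be generated by the model. Hardness on random inputs calls for an average-case assumption. We use the hardness of learning parity with noise \cite{blum}, in its syndrome form \cite{fischer}.

\begin{description}
\item[(LPN)] Fix $p\in(0,1/2)$ and $\rho\in(0,1)$. Let $A$ be a uniform $\lfloor\rho N\rfloor\times N$ matrix over $\mathbb F_2$, let $\bm e$ have $N$ independent Bernoulli$(p)$ entries, and let $\bm z$ be uniform on $\mathbb F_2^{\lfloor\rho N\rfloor}$, all independent. For every randomized polynomial-time algorithm, the probabilities of accepting $(A,A\bm e)$ and $(A,\bm z)$ differ by $o(N^{-b})$ for every $b>0$.
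\end{description}

\begin{Theo}\label{th:gap}
Let $\mu$ be a Frank, Joe or Ali--Mikhail--Haq frailty law as in Example~\ref{ex:fam}, with $\theta$ rational. There exist $\kappa>0$ and, along a sequence $d\to\infty$, random pairs $(P_0,P_1)$ of exponent matrices, generated in polynomial time, with the following properties. Draw $I$ uniformly from $\{0,1\}$, and then $\lfloor d^\kappa\rfloor$ independent observations from $C_{P_I}$.
\begin{description}
\item{\rm(i)} The posterior probability of the true index tends to one in probability, even if only the first observation is used.
\item{\rm(ii)} Under {\rm(LPN)}, every randomized polynomial-time algorithm with access to $P_0$, $P_1$ and the binary digits of all the observations returns $I$ with probability at most $1/2+o(1)$.
\end{description}
\end{Theo}

\noindent In these problems the model is correct and easy to simulate from, and the data contain the answer. The only obstruction is computational. By Corollary~\ref{cor:bayes}, it does not arise with a log-concave frailty law.

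\section{Conclusion}\label{sec:concl}

For Liebscher products of a frailty-based Archimedean copula, log-concavity of the frailty law separates the likelihoods that can be approximated at polynomial cost from those that are NP-hard to approximate. On the hard side, giving up the likelihood does not remove the difficulty. These statements concern growing $d$ and $K$. They do not affect the low-dimensional experiments of \cite{arbel}, and we make no claim that Algorithm~\ref{algo} is fast in practice.

Two questions are left open. We do not know whether Theorem~\ref{th:gap} extends to Gumbel factors or to Clayton factors with $\theta>1$. We also have no classification for symmetric factors outside the family \eqref{eq:archi}.

\appendix

\section{Proofs of main results}

\paragraph{\bf Proof of Proposition~\ref{prop:rep}}
Write $G_j(u)=\exp\{-\sum_kV_k\varphi(u^{p_{jk}})\}$. This is an absolutely continuous cdf on $[0,1]$, with $G_j'(u_j)=G_j(u_j)\sum_ka_{jk}V_k$. Since $\E\prod_jG_j(u_j)=\prod_k\E e^{-t_kV_k}=C_P(\bm u)$, the copula is a mixture of product laws, and its density is $\E\prod_jG_j'(u_j)$. This is the first expression in \eqref{eq:rep}. Expanding the product gives the second one, which is continuous in $\bm u$. \CQFD

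\paragraph{\bf Proof of Proposition~\ref{prop:small}}
(i) Expand $\prod_j(\sum_ka_{jk}v_k)$ one linear form at a time. Each partial product is homogeneous, so it has at most $(d+1)^{K-1}$ monomials. At the end, replace each $v_k^r$ by $M_r(t_k)$.

(ii) For $j\neq\ell$, we have $\partial_j\ln C_P=\bar a_j$ and $\partial_j\partial_\ell\ln C_P=\sum_ka_{jk}a_{\ell k}s_k^2$. All mixed derivatives of $\ln C_P$ in three distinct variables vanish. Differentiating $C_P=\exp(\ln C_P)$ therefore gives
$$
c_P(\bm u)=C_P(\bm u)\prod_{j=1}^d\bar a_j\sum_{\mathcal M}\prod_{\{j,\ell\}\in\mathcal M}\lambda_{j\ell},\qquad
\lambda_{j\ell}=\sum_{k=1}^K\pi_{jk}\pi_{\ell k}\frac{s_k^2}{m_k^2}\in[0,\chi],
$$
where $\mathcal M$ ranges over all matchings of $\{1,\dots,d\}$, perfect or not. Increasing one weight by $\eta$ multiplies the sum by at most $1+\eta$, so the weights may be rounded to multiples of $1/\lceil4d^2/\varepsilon\rceil$. The sum is a monomer--dimer partition function. Jerrum and Sinclair \cite{js89} give a fully polynomial randomized approximation scheme for it on any graph with nonnegative weights written in unary. \CQFD

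\paragraph{\bf Proof of Theorem~\ref{th:easy}}
We use two published facts. First, there is a universal $c_0\in(0,1)$ such that every log-concave density $g$ on $\R$ with mean zero and variance one satisfies \cite[Section~5]{lv07}
\begin{equation}\label{eq:iso}
c_0\,\mathbf 1\{|z|\leq c_0\}\leq g(z)\leq c_0^{-1}e^{-c_0|z|}.
\end{equation}
Second, suppose that a convex body is given by a membership test, a ball inside it and a ball containing it. Its volume can then be computed with relative error $\varepsilon$, with probability at least $3/4$, in a number of steps polynomial in the dimension, $1/\varepsilon$ and the logarithm of the ratio of the radii \cite{dfk}.

Take $f$ upper semicontinuous. Each $f_k$ satisfies \eqref{eq:iso} and vanishes below $-m_k/s_k$, so $s_k/m_k\leq1/c_0$. With $r=c_0^2/2$, it follows that $F\geq2^{-d}c_0^K$ on $[-r,r]^K$, and that on all of $\R^K$,
$$
F(\bm z)\leq\big(1+\|\bm z\|_1/c_0\big)^dc_0^{-K}e^{-c_0\|\bm z\|_1}\leq\big(2d/c_0^2\big)^dc_0^{-K}e^{-c_0\|\bm z\|_1/2}.
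$$
If the constant $b_0$ in Algorithm~\ref{algo} is large enough, then $e^{-B}\leq\varepsilon/4$ and
$$
F(\bm z)\leq e^{B-c_0\|\bm z\|_1/2},\qquad F\geq e^{-B}\text{ on }[-r,r]^K,\qquad \int F\geq e^{-B},\qquad\int\sqrt F\leq e^B.
$$
The set $\mathcal R=\{F\geq e^{-6B}\}$ is convex and contained in $\{\|\bm z\|_1\leq14B/c_0\}$. Moreover,
$$
\int_{\mathcal R^c}F\leq e^{-3B}\int\sqrt F\leq e^{-2B}\leq\frac\varepsilon4\int F.
$$
On $\mathcal R$ we have $|\ln F|\leq6B$. The inequalities $x-x^2\leq\ln(1+x)\leq x$, valid for $|x|\leq1/2$, then give
$$
e^{-\varepsilon/4}F\leq\big(1+q^{-1}\ln F\big)^q\leq F.
$$
The volume of $\mathcal B$ is the integral of the middle term over $\mathcal R$, so it lies between $(1-\varepsilon/2)\int F$ and $\int F$.

Since $\ln F$ is concave, $\mathcal B$ is convex. It contains $[-r,r]^K\times[0,1/2]^q$ and lies in $\mathcal R\times[0,3/2]^q$. Testing membership takes one evaluation of $F$. The volume algorithm thus has polynomial cost, and \eqref{eq:F} concludes the proof. \CQFD

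\paragraph{\bf Proof of Theorem~\ref{th:hard}}
A \textit{network} consists of a finite set of sites, a number $t_k>0$ for each site $k$, called its tilt, and a finite list of edges. An edge is a set of one or two sites, and repetitions are allowed. The degree of a site is the number of edges containing it. With independent $V_k$ of law $\mu$, put
\begin{equation}\label{eq:Z}
Z=\E\Bigg[\prod_e\Bigg(\sum_{k\in e}V_k\Bigg)\prod_ke^{-t_kV_k}\Bigg].
\end{equation}
We encode maximum cut in $Z$, and then pass from $Z$ to a copula density by Lemma~\ref{lem:real}.

\medskip\noindent\textit{Step 1: The source problem.}
A cubic graph means here a loopless $3$-regular multigraph. Let $\mc(\mathcal G)$ be the largest number of edges of $\mathcal G$ joining a set of vertices to its complement. There is $\gamma>0$ such that, given a cubic graph $\mathcal G_1$ on $n$ vertices and a number $x$, it is NP-hard to distinguish $\mc(\mathcal G_1)\geq x+\gamma n$ from $\mc(\mathcal G_1)\leq x-\gamma n$ \cite{berman}. (The version for maximum degree three implies the regular one. Take two copies of the graph and join each vertex to its twin by as many parallel edges as needed; all the new edges can be cut.)

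By taking disjoint copies, we may assume that $12$ divides $n$ and that $\gamma n\geq12$. A maximum cut contains at least two edges at each vertex, so $n\leq\mc(\mathcal G_1)\leq3n/2$, and we may assume that $x$ lies in this range. On twelve vertices, three disjoint complete graphs of order four have maximum cut $12$, and two disjoint complete bipartite graphs with parts of size three have maximum cut $18$. Combining such blocks gives a cubic graph $\mathcal G_0$ on $n$ vertices with $|\mc(\mathcal G_0)-x|\leq6$. Hence it is NP-hard to find the sign of $\mc(\mathcal G_1)-\mc(\mathcal G_0)$, given that
\begin{equation}\label{eq:gap}
|\mc(\mathcal G_1)-\mc(\mathcal G_0)|\geq\gamma n/2.
\end{equation}

\medskip\noindent\textit{Step 2: A potential with two wells.}
Let $S,N,R,b,\sigma,Q,G$ and $w_-<w_+$ be as in Lemma~\ref{lem:wells}. For $w,w'>0$, define
$$
J(w,w')=\ln\frac{w+w'}{2\sqrt{ww'}}=\ln\cosh\frac{\ln w-\ln w'}2,\qquad D(w)=\min_\pm|\ln w-\ln w_\pm|.
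$$
The function $J$ vanishes on the diagonal and is $1/2$-Lipschitz in each of $\ln w$ and $\ln w'$. Put $J_0=J(w_-,w_+)>0$ and $\delta=\gamma J_0/16$. Let
$$
\zeta=\frac{\ln w_+-\ln w_-}{w_+-w_-},\qquad G_0(w)=\ln(w/w_-)-\zeta(w-w_-).
$$
As a function of $\ln w$, $G_0$ is strictly concave and vanishes at $\ln w_\pm$, so its slopes at these two points are nonzero. We can therefore choose an integer $\lambda\geq0$ such that $g=(\lambda+3/2)G_0+3D/2$ is nonpositive outside $(w_-,w_+)$.

The function $g$ is continuous and vanishes at $w_\pm$. Thus $\{w\in S:g(w)\geq\delta\}$ is a compact subset of $(w_-,w_+)$, on which $G-G(w_-)$ is bounded above by a negative constant. Also, $G\leq G(w_-)$ on all of $S$. For a large enough integer $\Lambda\geq1$, the function
$$
H=\Lambda\{G-G(w_-)\}+(\lambda+3/2)G_0
$$
therefore satisfies
\begin{equation}\label{eq:H}
H(w_-)=H(w_+)=0,\qquad H+3D/2\leq\delta\quad\text{on }S.
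\end{equation}
Choose neighborhoods $O_\pm$ of $w_\pm$ on which $D(w)=|\ln w-\ln w_\pm|$ and $|H|+3D/2\leq\delta$. They have positive mass because $w_\pm\in S$. Fix an integer $L\geq1$ such that $\mu(O_\pm)\geq e^{-\delta L}$. All these constants depend on $\mu$ only.

\medskip\noindent\textit{Step 3: The network of a cubic graph.}
Let $\mathcal G$ be a cubic graph on $n$ vertices. For each vertex, create a site, called a hub, with tilt $L\{\Lambda\sigma+(\lambda+3/2)\zeta\}$ and with $L(\Lambda+\lambda)$ one-site edges. Attach to each hub $L\Lambda R$ further sites with tilt $b$, each joined to it by $N$ parallel edges. Finally, replace each edge of $\mathcal G$ by $L$ parallel edges between the corresponding hubs.

Let $w_i$ be the frailty of hub $i$. Integrating out one attached site in \eqref{eq:Z} produces a term $Q(w_i)$. We also have $\ln(w+w')=J(w,w')+(\ln w+\ln w')/2+\ln2$, and each vertex has degree three. It follows that
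$$
Z=e^{\beta n}\int_{S^n}e^{L\mathcal H(\bm w)}\mu^{\otimes n}(\ddr\bm w),\qquad
\mathcal H(\bm w)=\sum_{i=1}^nH(w_i)+\sum_{\{i,i'\}\text{ edge of }\mathcal G}J(w_i,w_{i'}),
$$
where $\beta$ depends on $\mu$ only.

Move each $w_i$ to the nearer of $w_-$ and $w_+$ on the logarithmic scale. The sum over edges changes by at most $\sum_i3D(w_i)/2$ and becomes $J_0$ times the size of a cut. By \eqref{eq:H}, $\mathcal H\leq J_0\,\mc(\mathcal G)+\delta n$ on $S^n$.

Conversely, fix a maximum cut and restrict each $w_i$ to $O_-$ or $O_+$ according to its side. This event has probability at least $e^{-\delta Ln}$, and on it $\mathcal H\geq J_0\,\mc(\mathcal G)-\delta n$. Altogether,
\begin{equation}\label{eq:Zcut}
\big|\ln Z-\beta n-LJ_0\,\mc(\mathcal G)\big|\leq2\delta Ln.
\end{equation}

\medskip\noindent\textit{Step 4: Back to copulas.}
These networks have bounded degrees and at most two distinct tilts. The numbers of edges of each size, and of sites with each tilt, are fixed multiples of $n$. Let $d=d_0n$ be the total number of edges and sites, and apply Lemma~\ref{lem:real} with $\eta=\delta L/d_0$. Fix one rational point in each of the intervals it provides. The networks of $\mathcal G_0$ and $\mathcal G_1$ then give matrices $P_0,P_1$ and a common point $\bm u$, and the additive constants in Lemma~\ref{lem:real} are the same for both. By \eqref{eq:Zcut},
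$$
\big|\ln c_{P_1}(\bm u)-\ln c_{P_0}(\bm u)-LJ_0\{\mc(\mathcal G_1)-\mc(\mathcal G_0)\}\big|\leq6\delta Ln.
$$
By \eqref{eq:gap}, the term $LJ_0\{\mc(\mathcal G_1)-\mc(\mathcal G_0)\}$ has absolute value at least $8\delta Ln$. The log-likelihood ratio therefore has the same sign as this term, and absolute value at least $2\delta Ln$. Take $\kappa=\delta L/(2d_0)$.

The reduction depends on $\mu$ only through finitely many fixed integers and rationals, so it runs in polynomial time. The restrictions listed in the theorem follow from the form of the matrix in Lemma~\ref{lem:real}. \CQFD

\paragraph{\bf Proof of Corollary~\ref{cor:tau}}
A log-concave law other than a point mass has a density and a finite mean. It remains to show that $\tau\leq1/3$ when $\mu$ is log-concave. Every tilted law is then log-concave on $(0,\infty)$. It has an increasing failure rate, so its coefficient of variation is at most one \cite{barlow}. This reads $\psi\psi''\leq2(\psi')^2$. Since $t\psi'(t)$ tends to zero at $0$ and at infinity, integration by parts gives
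$$
\frac12=\int_0^\infty t\,(\psi\psi')'(t)\,\ddr t\leq3\int_0^\infty t\,\psi'(t)^2\,\ddr t.
$$
The classical formula $\tau=1-4\int_0^\infty t\,\psi'(t)^2\,\ddr t$ \cite[Section~5.1]{nelsen} yields $\tau\leq1/3$. \CQFD

\paragraph{\bf Proof of Corollary~\ref{cor:bayes}}
For a sample of size $n$, apply Theorem~\ref{th:easy} to each of the $2n$ density values, with relative error $\varepsilon/(8n)$ and failure probability $1/(8n)$. For the second claim, on the instances of Theorem~\ref{th:hard} the posterior gives mass at least $1-e^{-2\kappa d}$ to the matrix with the larger density. For large $d$, an approximate draw would identify this matrix with probability at least $2/3$. \CQFD

\paragraph{\bf Proof of Theorem~\ref{th:gap}}
In all three families, $\mu(\{i\})$ is positive and strictly decreasing in $i\geq1$, and $\mu((x,\infty))=O(x^{-\alpha})$ for some $\alpha>0$. In particular, the probability $p$ that a frailty is even lies in $(0,1/2)$. Fix $p'\in(p,1/2)$ and a rational $\rho\in(h_2(p'),1)$, where $h_2$ is the binary entropy, and put $m=\lfloor\rho N\rfloor$.

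Let $W$ be a sum of $L$ independent frailties. Then
\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}(W,W+1)=O(L^{-1/2}).
\end{equation}
Indeed, $\mu$ is a mixture in which the uniform law on $\{1,2\}$ has positive weight. Condition on which summands come from this component, say $L'$ of them, and on the values of the others. Then $W$ is a translate of a binomial $(L',1/2)$ variable, and a unit shift moves its law by $O((1+L')^{-1/2})$ in total variation. Averaging over $L'$ gives \eqref{eq:tv}.

\medskip\noindent\textit{Construction.}
The integers $L$ and $R$ below are fixed powers of $N$, chosen later in this order. Let $A$ be an $m\times N$ binary matrix. Add a column numbered $0$, equal to $A\bm 1$ modulo $2$, so that row $i$ has an even number $2\omega_i$ of ones, with $\omega_i\leq N$.

Create $N+1$ factors with frailties $V_0,\dots,V_N$. For each row $i$, create three further groups of factors $\Gamma_{i1},\Gamma_{i2},\Gamma_{i3}$, of sizes $L+N+\omega_i$, $L+N-\omega_i$ and $L+N-\omega_i$. Put
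$$
S_{i1}=\Gamma_{i2}\cup\Gamma_{i3}\cup\{k\in\{0,\dots,N\}:A_{ik}=1\},\qquad S_{i2}=\Gamma_{i1}\cup\Gamma_{i3},\qquad S_{i3}=\Gamma_{i1}\cup\Gamma_{i2}.
$$
All these sets have size $\nu=2L+2N$. For each of them, create $R$ coordinates with exponent $1/\nu$ on its factors and zero elsewhere. This defines an exponent matrix $P(A)$, with $d=3mR$. Let $P_0=P(A_0)$ and $P_1=P(A_1)$ for independent uniform matrices $A_0,A_1$. We take $\kappa$ so small that $d^\kappa\leq N$.

Let $Y_{ir}$ be the sum of the frailties in $S_{ir}$. By Proposition~\ref{prop:rep}, given the frailties, the variables $\varphi(U_j^{1/\nu})$ are independent, and those attached to $S_{ir}$ are exponential with rate $Y_{ir}$. An observation is thus obtained from $\bm Y=(Y_{ir})$ by a random mechanism that does not depend on $A$.

Let $y_i\in\{0,1\}$ be the parity of $Y_{i1}+Y_{i2}+Y_{i3}$, and let $e_k=\mathbf 1\{V_k\text{ is even}\}$. Each group is counted twice in this sum, and the extended rows have even weight. Hence, over $\mathbb F_2$ and with $\bm e=(e_1,\dots,e_N)$,
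\begin{equation}\label{eq:synd}
\bm y=A(\bm e+e_0\bm 1).
\end{equation}

\medskip\noindent\textit{Proof of (ii).}
We first show that an observation reveals almost nothing about $A$ beyond $\bm y$, by the device known in cryptography as noise flooding. Select $L$ factors in each group $\Gamma_{ir}$, and let $W_{ir}$ be the sum of their frailties. There remain $O(N^2)$ unselected factors. Let $T$ be the sum of their frailties. By the tail bound, there is an integer $b$, independent of $L$, such that $\Pr(T>N^b)=o(1/N)$. Define
$$
\tilde{\bm Y}_i=(W_{i2}+W_{i3}+y_i,\ W_{i1}+W_{i3},\ W_{i1}+W_{i2}).
$$
Condition on the unselected frailties. They determine $\bm y$, and also $\bm\xi=(Y_{i1},Y_{i2},Y_{i3})-\tilde{\bm Y}_i$, an integer vector with even sum and entries bounded by $T$ in absolute value. Adding $\bm\xi$ to $\tilde{\bm Y}_i$ amounts to shifting each $W_{ir}$ by the integer $(\xi_1+\xi_2+\xi_3)/2-\xi_r$. By \eqref{eq:tv}, with $L=N^{2b+6}$ and uniformly in $A$,
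$$
d_{\mathrm{TV}}(\bm Y,\tilde{\bm Y})\leq o(1/N)+O(mN^bL^{-1/2})=o(1/N).
$$
Let $\mathrm{Sim}(\bm y)$ be the observation generated from $\tilde{\bm Y}$. Given $\bm y$, its law does not involve $A$. Since $\theta$ is rational and $\mu$ and $\psi$ are explicit, any polynomial number of its digits can be simulated in polynomial time, up to a total variation error $o(1/N)$.

Fix the value of $I$. Up to a total variation error $o(1)$, the algorithm receives $P_0$, $P_1$ and $\mathrm{Sim}(\bm y^{(1)}),\mathrm{Sim}(\bm y^{(2)}),\dots$, where the at most $N$ vectors $\bm y^{(\ell)}$ are drawn independently from \eqref{eq:synd} with $A=A_I$. Replace these vectors one at a time by uniform ones. The total change in the probability of a given output is $o(1)$. Otherwise, inserting a challenge vector, shifted by $e_0A_I\bm 1$, at a random step of this replacement would give a polynomial-time test with advantage of order at least $1/N$ for infinitely many $N$, contradicting (LPN). Once all the vectors are uniform, the law of the input does not depend on $I$. This proves (ii).

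\medskip\noindent\textit{Proof of (i).}
With $L$ fixed as above, there is an integer $b'$ such that $\max_{i,r}Y_{ir}\leq N^{b'}$ with probability tending to one. Take $R=N^{2b'+2}$. Estimate $Y_{ir}$ by the integer nearest to the reciprocal of the mean of its $R$ exponential variables. By Chebyshev's inequality, the conditional probability of error is $O(Y_{ir}^2/R)$. One observation thus determines all the $Y_{ir}$, and hence $\bm y$, with probability tending to one.

Decide that $I=0$ if $\bm y=A_0(\bm e+e_0\bm 1)$ for some $e_0\in\{0,1\}$ and some $\bm e$ of Hamming weight in $(0,p'N]$. If $I=0$, this happens with probability tending to one. If $I=1$, then $\bm y$ is independent of $A_0$, and each candidate $A_0(\bm e+e_0\bm 1)$ is uniform because $\bm e+e_0\bm 1\neq\bm 0$. The probability of a wrong decision is then at most $2^{1+h_2(p')N-m}$, which tends to zero.

The Bayes risk therefore tends to zero. Writing $\varpi$ for the posterior probability of index $0$, the expected posterior mass of the wrong index is $2\E\{\varpi(1-\varpi)\}\leq2\E\min(\varpi,1-\varpi)$, which is twice the Bayes risk. \CQFD

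\section{Auxiliary results}\label{app:aux}

\begin{Lem}\label{lem:wells}
Suppose that $\mu$ is not log-concave, and let $S$ be its support in $(0,\infty)$. There exist integers $N\geq1$ and $R\geq0$, numbers $b,\sigma>0$, and points $w_-<w_+$ of $S$ such that the function
$$
G(w)=\ln w+R\ln Q(w)-\sigma w,\qquad Q(w)=\int(v+w)^Ne^{-bv}\mu(\ddr v),
$$
attains its maximum over $S$ at $w_-$ and at $w_+$, and at no point of $S$ between them.
\end{Lem}

\paragraph{\bf Proof}
If $S$ is not an interval, it has a gap $(w_-,w_+)$ with endpoints in $S$. Take $R=0$, $N=b=1$ and $\sigma=(\ln w_+-\ln w_-)/(w_+-w_-)$, and use the strict concavity of the logarithm.

Assume now that $S$ is an interval. Its interior $S^\circ$ is nonempty because $\mu$ is not a point mass. We claim that
\begin{equation}\label{eq:convex}
(\ln Q)''(w_0)>0\quad\text{for some }N\geq1,\ b>0\text{ and }w_0\in S^\circ.
\end{equation}
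Suppose not, so that every such $Q$ is log-concave on $S^\circ$. Fix $v_0\in S$ and $w_1\in S^\circ$, and put $x=v_0+w_1$. Let $V$ have law $\mu$, and let $X_N$ be an independent gamma variable with shape $N+1$ and rate $b=N/x$. On $(0,\infty)$, the density of $X_N-V$ is proportional to $Q(w)e^{-bw}$, so it is log-concave on $S^\circ$. As $N\to\infty$, $X_N-V$ converges in law to $x-V$.

Choose a bounded open interval $O\subset S^\circ$ containing $w_1$, whose endpoints are not atoms of $x-V$. Then $\Pr(x-V\in O)>0$ since $v_0\in S$. The laws of $X_N-V$ conditioned on $O$ are log-concave, and they converge weakly to the law of $x-V$ conditioned on $O$. Hence $\mu$, conditioned on the neighborhood $x-O$ of $v_0$, is log-concave. This conditional law is not a point mass, because $S$ is a nondegenerate interval. It therefore has a log-concave density, which is positive and continuous in the interior of its support.

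Since $v_0\in S$ was arbitrary, $\mu$ has no atom, and on $S^\circ$ it has a positive continuous density whose logarithm is locally concave. A locally concave function on an interval is concave, so $\mu$ is log-concave. This contradiction proves \eqref{eq:convex}.

Choose $R$ so large that $h(w)=\ln w+R\ln Q(w)$ satisfies $h''(w_0)>0$. Since $Q$ is a polynomial with positive coefficients, $h$ is strictly increasing, tends to $-\infty$ at zero, and is $o(w)$ at infinity. For $\sigma>0$, the maxima
$$
\Phi_-(\sigma)=\max_{w\in S,\,w\leq w_0}\{h(w)-\sigma w\},\qquad \Phi_+(\sigma)=\max_{w\in S,\,w\geq w_0}\{h(w)-\sigma w\}
$$
are thus attained. They are finite and convex in $\sigma$, hence continuous. Pick $w'<w_0<w''$ in $S$. For small $\sigma$,
$$
\Phi_+(\sigma)\geq h(w'')-\sigma w''>h(w_0)\geq\Phi_-(\sigma),
$$
while for large $\sigma$,
$$
\Phi_-(\sigma)\geq h(w')-\sigma w'>\Phi_+(1)-(\sigma-1)w_0\geq\Phi_+(\sigma).
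$$
So $\Phi_-(\sigma)=\Phi_+(\sigma)$ for some $\sigma>0$. For this value, the maximizers of $G$ over $S$ form a compact set. It does not contain $w_0$, because $w_0\in S^\circ$ and $G''(w_0)>0$, and so it has points on both sides of $w_0$. Take $w_-$ to be its largest point below $w_0$, and $w_+$ its smallest point above $w_0$. \CQFD

\begin{Lem}\label{lem:real}
Fix an integer $\Delta\geq1$, a finite set $\mathcal T\subset(0,\infty)$ and $\eta>0$. There exist a rational $p\in(0,1)$, nonempty open intervals $I_1,I_2,I'_t\subset(0,1)$ and real numbers $\beta_1,\beta_2,\beta'_t$, for $t\in\mathcal T$, with the following property.

Consider any network with degrees at most $\Delta$ and tilts $t_k\in\mathcal T$, and let $Z$ be as in \eqref{eq:Z}. Define an exponent matrix $P$ with two factors $k$ and $k^*$ for each site $k$, and with one coordinate for each edge and each site. The coordinate of edge $e$ has exponent $1/|e|$ on each factor $k\in e$. The coordinate of site $k$ has exponent $p$ on $k$ and $1-p$ on $k^*$. If $u_e\in I_{|e|}$ for all edges and $u_k\in I'_{t_k}$ for all sites, then
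$$
\Bigg|\ln c_P(\bm u)-\ln Z-\sum_e\beta_{|e|}-\sum_k\beta'_{t_k}\Bigg|\leq\eta d.
$$
\end{Lem}

\paragraph{\bf Proof}
Put
$$
y_k=u_k^p,\qquad \tilde t_k=\varphi(y_k)+\sum_{e\ni k}\varphi\big(u_e^{1/|e|}\big),\qquad \alpha_e=-\frac{\ddr}{\ddr u_e}\varphi\big(u_e^{1/|e|}\big)>0.
$$
Factor $k^*$ involves a single coordinate and equals $u_k^{1-p}$. Hence $C_P(\bm u)=\prod_ku_k^{1-p}\psi(\tilde t_k)$. Let $o$ range over the ways of assigning each edge to one of its sites, and let $r_k\leq\Delta$ be the number of edges assigned to $k$. Differentiating $C_P$ and expanding \eqref{eq:Z} give
$$
c_P(\bm u)=\prod_e\alpha_e\sum_o\prod_k\left\{\frac{1-p}{y_k}M_{r_k}(\tilde t_k)+p\,|\varphi'(y_k)|\,M_{r_k+1}(\tilde t_k)\right\},\qquad
Z=\sum_o\prod_kM_{r_k}(t_k).
$$
As $p\to0$, $\varphi(y_k)\to t_k$ and $\tilde t_k\to t_k$, the expression in braces tends to $M_{r_k}(t_k)/\psi(t_k)>0$. Only finitely many pairs $(r_k,t_k)$ are possible. There is thus $\xi\in(0,1)$ such that this expression is within a factor $e^{\eta}$ of its limit whenever
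$$
p\leq\xi,\qquad |\varphi(y_k)-t_k|\leq\xi,\qquad |\tilde t_k-t_k|\leq2\xi.
$$
Fix a rational $p\in(0,\xi]$, and set $I'_t=\{u\in(0,1):|\varphi(u^p)-t|<\xi\}$ and $\beta'_t=-\ln\psi(t)$. For $i\in\{1,2\}$, choose $I_i$ so close to one that $\varphi(u^{1/i})\leq\xi/\Delta$ on it, and so short that $\ln\alpha_e$ stays within $\eta$ of a constant $\beta_i$ when $|e|=i$ and $u_e\in I_i$. The three conditions then hold at every site. All terms in the two sums are positive, so comparing them term by term proves the lemma. \CQFD

\end{document}
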